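# The Exact Limits of Static Thresholds under Strategic Reward Signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Xu, Zhang and Zhu studied the prophet inequality when each reward belongs to a player who designs a signal about it in order to be selected. They gave a static threshold that earns $1/2$ of the prophet value against truthful players and $\frac{1-1/e}{2}$ against strategic ones, and asked whether another threshold does better.

Call $(\beta,\alpha)$ *achievable* if every instance has a deterministic static threshold that earns a $\beta$ fraction against truthful players and an $\alpha$ fraction against strategic ones. For independent non-negative rewards with known distributions and any number of players, we determine all achievable pairs in three settings:

1. For arbitrary distributions, the frontier is an explicit curve from $(\frac12,\frac{1-1/e}{2})$ to about $(0.404,0.404)$. Their ratio is thus optimal among all static thresholds, yet conceding $\varepsilon$ in $\beta$ gains $\Theta(\sqrt\varepsilon)$ in $\alpha$.
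2. For atomless distributions, the frontier is given by an explicit two-variable maximization. The pair $(\frac12,\frac38)$ is achievable and $(\frac12,\frac25)$ is not.
3. For i.i.d. atomless distributions, $(\beta,\alpha)$ is achievable exactly when $\alpha,\beta\le 1-1/e$ and $\alpha+\beta\le1$.

## 1 Introduction

A searcher who inspects independent rewards one at a time can secure half of their expected maximum [KS77], and one threshold suffices [SC84, KW12]. In hiring or investing, however, she sees only what each candidate chooses to show. Tang, Xu, Zhang and Zhu [TXZZ24] model this by letting every player commit to a signaling scheme [KG11] after the threshold is announced. They call a threshold $\alpha$-*robust* if it is a $1/2$-approximation when rewards are shown truthfully and an $\alpha$-approximation when players are strategic.

They prove $\frac{1-1/e}{2}$-robustness for arbitrary distributions and $\frac12$-robustness for i.i.d. ones. Their impossibility result for arbitrary distributions covers only one classical interval of thresholds, and they leave the other thresholds open. Their definition also fixes the non-strategic guarantee at $1/2$. It therefore does not show how much of one guarantee must be given up to improve the other.

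**Our Results.** We compute this trade-off exactly for deterministic static thresholds, in the worst case over the number of players.

For arbitrary distributions, Theorem 4.1 gives the whole frontier. At $\beta=1/2$, no threshold improves on $\frac{1-1/e}{2}\approx0.316$. The frontier is steep there: at $\beta\approx0.486$ the strategic guarantee is already about $0.364$.

The hard instance contains a deterministic reward, and the answer changes without atoms. Theorem 5.1 gives the exact frontier for atomless distributions. For this class the question of [TXZZ24] has a positive answer: $3/8$-robustness is possible, although $2/5$-robustness is not.

For i.i.d. atomless distributions, the two guarantees trade one for one (Theorem 5.3). The point $(\frac12,\frac12)$ of [TXZZ24] is the midpoint of a segment of optimal pairs. For example, a threshold can attain the optimal $1-1/e$ in either setting and keep $1/e$ in the other.

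**Additional Related Work.** The strategic setting alone is closely related to anonymous pricing for value maximizers. For that problem, Deng, Mirrokni and Zhang [DMZ22] proved a guarantee of $\frac{1-1/e}{2}$ and an upper bound of $0.479$. Jiang and Skoulakis [JS26] raised the guarantee to $1/e$ by a reduction to regular buyers, for whom the tight ratio is $1/2.62$ [JLQTX19]. Neither paper asks one threshold to serve both settings.

[JS26] also state an upper bound of $1/2.62$, which is below our endpoint $0.404$. Their Corollary 5.2 uses the virtual values of triangular distributions as values. These are negative with positive probability, so that bound does not apply to non-negative rewards.

We borrow two ideas. The first is to use many small players so that a whole range of prices performs equally well, as in the anonymous pricing literature [AHNPY15, JLTX19, JLQTX19]. A dilogarithm appears there too. The second is the worst-case formula of Correa et al. [CFJ+26] for the non-strategic payoff in terms of the law of the maximum. The ratio $1-1/e$ for each i.i.d. setting separately is known [EHKS18, TXZZ24].

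## 2 Preliminary

**The two settings.** An instance is a finite sequence of independent non-negative rewards $X_1,\dots,X_N$ with known distributions and finite means $\lambda_i$. Let $\mathsf{OPT}=\mathbb E[\max_iX_i]>0$. The searcher announces a number $T$.

In the non-strategic setting, she accepts the first $X_i\ge T$ and earns $u^{\mathsf{ns}}(T)$ in expectation. In the strategic setting, each player picks a signaling scheme that maximizes his probability of selection. She accepts the first player whose posterior mean is at least $T$, and earns $u^{\mathsf s}(T)$.

**Best responses.** We use Proposition 3.1 of [TXZZ24] and its extension to atoms in their Appendix A. When player $i$ is reached, he is selected with probability $q_i$. This is the largest probability of a (possibly randomized) event on which $X_i$ has conditional mean at least $T$.

If $T\le\lambda_i$, then $q_i=1$. If $T>\lambda_i$ and $q_i>0$, the event is an upper quantile of $X_i$ with conditional mean exactly $T$. In that case $q_i\le\lambda_i/T$.

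**Definition 2.1 (Achievable Pairs).** A pair $(\beta,\alpha)$ is *achievable* for a class of instances if every instance in the class has a threshold $T$ with $u^{\mathsf{ns}}(T)\ge\beta\,\mathsf{OPT}$ and $u^{\mathsf s}(T)\ge\alpha\,\mathsf{OPT}$.

Thus $\alpha$-robustness corresponds to the pair $(\frac12,\alpha)$.

## 3 Warm-up: Bounding Both Payoffs by the Law of the Maximum

Let $p_i(x)=\Pr[X_i\ge x]$, and define
$$h(x)=-\sum_i\ln(1-p_i(x)),\qquad A(x)=\int_x^\infty h,\qquad C(x)=\int_x^\infty(e^h-1).$$
Then $\Pr[\max_iX_i\ge x]=1-e^{-h(x)}$. If $h(x)<\infty$, then $A(x)\le C(x)<\infty$. For all $x\ge0$,
$$\mathsf{OPT}\le x+\int_x^\infty(1-e^{-h})\le x+A(x).\tag{1}$$

Write $\Phi(T,m)=T(1-e^{-m/T})$. This function is concave in $m$, and it is increasing and 1-Lipschitz in each argument. Put
$$V(T)=T(1-e^{-h(T)})+e^{-h(T)}C(T),\qquad W(T)=\Phi\big(T,\;Th(T)+A(T)\big).$$
When $h(T)=\infty$, set $V(T)=W(T)=T$.

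**Lemma 3.1.** For every $T>0$, we have $u^{\mathsf{ns}}(T)\ge V(T)$ and $u^{\mathsf s}(T)\ge W(T)$.

*Proof.* If $h(T)=\infty$, some player is surely acceptable and both payoffs are at least $T$. Assume $h(T)<\infty$.

The first bound is that of [CFJ+26], which we reprove to cover atoms. For $x\ge T$, the searcher accepts a reward of at least $x$ with probability
$$e^{-h(T)}\sum_i\frac{p_i(x)}{\prod_{j\ge i}(1-p_j(T))}\ \ge\ e^{-h(T)}\sum_i\frac{p_i(x)}{\prod_{j\ge i}(1-p_j(x))}=e^{-h(T)}(e^{h(x)}-1),$$
since the last sum telescopes. For $0<x\le T$ the probability is $1-e^{-h(T)}$. Integrating over $x$ gives $V(T)$.

For the second bound, write $p_i=p_i(T)$ and $s_i=\mathbb E(X_i-T)^+$. Player $i$ can pool $\{X_i\ge T\}$ with a further mass $\min\{1-p_i,s_i/T\}$ of lower rewards and keep the conditional mean at least $T$. Hence
$$1-q_i\le(1-p_i)\exp\Big(-\frac{s_i}{(1-p_i)T}\Big).$$
For $x\ge T$ we have $-\ln(1-p_i(x))\le p_i(x)/(1-p_i)$, so $A(T)\le\sum_is_i/(1-p_i)$. Therefore $u^{\mathsf s}(T)\ge T(1-\prod_i(1-q_i))\ge W(T)$. ∎

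## 4 The Frontier for Arbitrary Distributions

We parametrize the frontier by $\theta=\alpha/\beta\in(0,1]$. For $x\ge\theta$, define
$$R(x)=-x\ln(1-\theta/x),\qquad\rho(x)=\max\{R(x),1\},\qquad B(x)=x\int_x^\infty\frac{\rho(y)}{y^2}\,dy,\qquad\Lambda=-B'.$$
Here $R(\theta)=\Lambda(\theta)=\infty$, while $B(\theta)$ is finite. The function $R$ decreases to $\theta$ and satisfies $\Phi(x,R(x))=\theta$. Let $\tau$ solve $R(\tau)=1$, with $\tau=\infty$ if $\theta=1$.

Differentiating gives $x\Lambda+B=\rho$ and $\Lambda'=\rho'/x$. So $\Lambda$ is continuous, decreases strictly on $(\theta,\tau)$, and vanishes beyond $\tau$. Also $B(x)=1+\int_x^\infty\Lambda$.

For closed forms, let $\mathrm{Li}_2(z)=\sum_{k\ge1}z^k/k^2$ and $L(z)=-\ln(1-z)-\mathrm{Li}_2(z)$. Let $z_\theta=\theta/\tau$, which is the largest root of $z=1-e^{-z/\theta}$. On $(\theta,\tau]$,
$$\Lambda(x)=L(\theta/x)-L(z_\theta),\qquad B(x)=x\big(\mathrm{Li}_2(\theta/x)+L(z_\theta)\big).\tag{2}$$
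Finally, define
$$\gamma(\theta)=2+\int_1^\infty\big(1-e^{-\Lambda(x)}\big)\,dx.$$

**Theorem 4.1.** For arbitrary distributions and $\theta\in(0,1]$, the pair $(\beta,\theta\beta)$ is achievable if and only if $\beta\le1/\gamma(\theta)$. No pair with $\alpha>1/\gamma(1)$ is achievable.

This classifies all pairs: when $\alpha>\beta$, the condition is just $\alpha\le1/\gamma(1)$. The following approximate values illustrate the curve.

| $\theta$ | $1-1/e$ | 0.75 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| $\beta$ | 0.5 | 0.486 | 0.473 | 0.442 | 0.404 |
| $\alpha$ | 0.316 | 0.364 | 0.379 | 0.398 | 0.404 |

**Corollary 4.2.** For arbitrary distributions, static thresholds can guarantee $\alpha$-robustness if and only if $\alpha\le\frac{1-1/e}{2}$. As $\varepsilon\downarrow0$, the largest $\alpha$ achievable with $\beta=\frac12-\varepsilon$ is
$$\frac{1-1/e}{2}+(1+o(1))\frac{\sqrt{2(e-2)\varepsilon}}{e}.$$

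The corollary is derived in Appendix A. Both halves of the theorem use truncations of $\Lambda$. For $t\in[\theta,1]$ and $\ell\in[0,\infty)$, let $g=\min\{\Lambda,\ell\}$ on $[t,\infty)$, and set
$$a(t,\ell)=1+\int_t^\infty g,\qquad c(t,\ell)=1+\int_t^\infty(e^g-1),\qquad\omega(t,\ell)=t+1+\int_t^\infty(1-e^{-g}).$$
Note that $\gamma(\theta)=\sup_\ell\omega(1,\ell)$.

### 4.1 Proof of Theorem 4.1: The Hard Instances

Fix $\theta<1$, $t$ and $\ell$. Let $K=\max\{\tau,1\}$ and take an integer $n>K$. All $o(1)$ terms are for $n\to\infty$ and are uniform in the threshold.

**Example 4.3 (The Tail Block).** The block consists of two groups of players, who arrive in increasing order of their nonzero value.

- *Ladder.* For $k=1,\dots,\lfloor ng(t)\rfloor$, one player has value $\max\{x:g(x)\ge k/n\}$ with probability $1/n$, and $0$ otherwise.
- *Long shots.* Each of $n$ players has value $n$ with probability $n^{-2}$, and $0$ otherwise.

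For $x\ge t$, exactly $\lfloor ng(x)\rfloor$ ladder players have nonzero value at least $x$. The long shots have total mean $1$. Hence the players in the block with nonzero value at least $x$ have total mean at most
$$xg(x)+\int_x^\infty g+1\ \le\ x\Lambda(x)+B(x)=\rho(x).\tag{3}$$

Suppose that $T\ge\theta$ and that the players who can be selected have means $O(1/n)$ summing to $m$. Then $q_i\le\lambda_i/T$ gives $\prod_i(1-q_i)\ge e^{-(1+o(1))m/T}$. By concavity of $\Phi$ in $m$,
$$u^{\mathsf s}(T)\le(1+o(1))\,\Phi(T,m).\tag{4}$$

Now take $t=1$ and put a deterministic reward of $1$ in front of the block. Then
$$\mathsf{OPT}\ge1+\int_1^K\big(1-e^{-\lfloor ng(x)\rfloor/n}\big)dx+(n-K)\big(1-(1-n^{-2})^n\big)=\omega(1,\ell)-o(1).$$
There are three kinds of thresholds.

- If $T\le1$, the first player is accepted and both payoffs equal $1$.
- If $T>1$ and $\rho(T)=1$, both payoffs are at most $1$ by (3), because no player contributes more than his mean.
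- If $T>1$ and $\rho(T)=R(T)$, then (3) and (4) give $u^{\mathsf s}(T)\le\theta+o(1)$.

So every threshold satisfies
$$u^{\mathsf s}\le1+o(1),\quad\text{and}\quad\big(u^{\mathsf{ns}}\le1+o(1)\ \text{ or }\ u^{\mathsf s}\le\theta+o(1)\big).\tag{5}$$

If $\beta>1/\gamma(\theta)$, choose $\ell$ with $\beta\,\omega(1,\ell)>1$. For large $n$, (5) rules out $(\beta,\theta\beta)$.

The first part of (5) also rules out every pair with $\alpha>1/\gamma(\theta)$. By (2) and monotone convergence, $\gamma(\theta)\to\gamma(1)$ as $\theta\uparrow1$. Hence no pair with $\alpha>1/\gamma(1)$ is achievable, which also settles necessity for $\theta=1$. ∎

### 4.2 Proof of Theorem 4.1: The Matching Guarantee

Call $T$ *good* if $V(T)\ge1$ and $W(T)\ge\theta$. If $\mathsf{OPT}\ge2$, then $V(1)\ge1$. Indeed, either $h(1)=\infty$, or $C(1)\ge A(1)\ge1$ by (1).

**Lemma 4.4 (Comparison).** Suppose that $\mathsf{OPT}\ge2$ and no threshold is good. Let $t\in[\theta,1]$ be such that $V\ge1$ on $[t,1]$. Then $h(t)<\infty$, and some $\ell\in(0,\infty)$ satisfies
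$$A(t)=a(t,\ell),\qquad C(t)\ge c(t,\ell),\qquad\mathsf{OPT}<\omega(t,\ell).$$

*Proof.* Since $t$ is not good, $W(t)<\theta\le t$, so $h(t)<\infty$. We have $1-e^{-h}<h$ wherever $h>0$, so (1) gives $A(1)>1$. Let $t_1>1$ solve $A(t_1)=1$.

*Step 1: $A<B$ on $[t,\infty)$.* On $[1,t_1]$, the value $V(x)$ is a convex combination of $x\ge1$ and $C(x)\ge1$. Thus $V\ge1$ on all of $[t,t_1]$, and so $W<\theta$ there. Equivalently,
$$xh(x)+A(x)<R(x)\qquad(t\le x\le t_1).$$
In particular $R(t_1)>1$, so $\rho>1$ just to the right of $t_1$. Almost everywhere, $(A(x)/x)'=-(xh+A)/x^2$. Therefore, for $x\in[t,t_1]$,
$$\frac{A(x)}x\le\frac1{t_1}+\int_x^{t_1}\frac{R(y)}{y^2}dy<\int_x^\infty\frac{\rho(y)}{y^2}dy=\frac{B(x)}x.$$
For $x>t_1$, we have $A(x)<1\le B(x)$.

*Step 2: comparing $h$ with $g$.* As $\ell$ grows, $a(t,\ell)$ moves continuously from $1$ to $B(t)$. Since $1<A(t)<B(t)$, we can choose $\ell\in(0,\Lambda(t))$ with $a(t,\ell)=A(t)$.

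For $s\in(0,\ell)$, let $x_s>t$ solve $\Lambda(x_s)=s$. By Step 1,
$$\int_t^\infty(h-s)^+\ge A(t)-A(x_s)-s(x_s-t)>a(t,\ell)-B(x_s)-s(x_s-t)=\int_t^\infty(g-s)^+.$$
For $s\ge\ell$ the rightmost integral is zero, so the weak inequality between the two integrals still holds.

Both $\varphi(u)=e^u-1$ and $\varphi(u)=1-e^{-u}$ satisfy $\varphi(u)=u+\int_0^\infty\varphi''(s)(u-s)^+ds$. Since $\int_t^\infty h=1+\int_t^\infty g$, we get
$$\int_t^\infty\varphi(h)-1-\int_t^\infty\varphi(g)=\int_0^\infty\varphi''(s)\Big[\int_t^\infty(h-s)^+-\int_t^\infty(g-s)^+\Big]ds.$$
The convex choice of $\varphi$ gives $C(t)\ge c(t,\ell)$. The strictly concave choice, together with (1), gives $\mathsf{OPT}<\omega(t,\ell)$. ∎

To finish, rescale the instance so that $\mathsf{OPT}=\gamma(\theta)\ge2$. If no threshold were good, Lemma 4.4 with $t=1$ would give $\mathsf{OPT}<\omega(1,\ell)\le\gamma(\theta)$. So a good threshold exists. By Lemma 3.1, it achieves $(1/\gamma(\theta),\theta/\gamma(\theta))$. ∎

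## 5 The Frontier for Special Distributions

### 5.1 Atomless Distributions

In Section 4.1, the searcher either always or never takes the first reward. If that reward is slightly perturbed, she can take it with any probability she likes. A hard instance must defeat all these choices, which imposes one extra constraint:
$$(1-\theta/t)\,\big(c(t,\ell)-t\big)\,e^{a(t,\ell)/t}\le1-t.\tag{6}$$
Define
$$\gamma_0(\theta)=\sup\{\omega(t,\ell):\ \theta\le t\le1,\ 0\le\ell<\infty,\ (6)\text{ holds}\}.$$
The pair $(t,\ell)=(1,0)$ satisfies (6), so $\gamma_0\ge2$. Every pair $(\theta,\ell)$ satisfies it too, so $\gamma_0(\theta)\ge\gamma(\theta)-(1-\theta)$ and $\gamma_0(1)=\gamma(1)$.

**Theorem 5.1.** For atomless distributions and $\theta\in(0,1]$, the pair $(\beta,\theta\beta)$ is achievable if and only if $\beta\le1/\gamma_0(\theta)$. No pair with $\alpha>1/\gamma(1)$ is achievable.

**Corollary 5.2.** For atomless distributions, static thresholds can guarantee $3/8$-robustness but not $2/5$-robustness.

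The corollary is derived in Appendix A.

*Proof of Theorem 5.1, guarantee.* Rescale so that $\mathsf{OPT}=\gamma_0(\theta)$, and suppose that no threshold is good. The CDF $F=e^{-h}$ of the maximum is continuous, and
$$V(T)=T(1-F(T))+\int_T^\infty\frac{F(T)}{F(x)}(1-F(x))\,dx,$$
where the integral is read as zero if $F(T)=0$. By dominated convergence, $V$ is continuous.

Let $t$ be the smallest point of $[\theta,1]$ with $V\ge1$ on $[t,1]$, and take $\ell$ from Lemma 4.4. If $t=\theta$, then (6) holds trivially. Otherwise $V(t)=1$ and $W(t)<\theta$, which say that
$$e^{-h(t)}(C(t)-t)=1-t,\qquad e^{-h(t)}>(1-\theta/t)\,e^{A(t)/t}.$$
Since $A(t)=a(t,\ell)$ and $C(t)\ge c(t,\ell)\ge t$, these imply (6). Hence $\mathsf{OPT}<\omega(t,\ell)\le\gamma_0(\theta)$, a contradiction. ∎

*Proof of Theorem 5.1, hard instances.* Fix $\theta<1$ and a pair $(t,\ell)$ satisfying (6). Write $a,c$ for $a(t,\ell),c(t,\ell)$. In front of the tail block, put $n^2$ *base* players, each with value $t$ with probability $1/n$ and $0$ otherwise. Let $v_1\le\dots\le v_N$ be the nonzero values in order of arrival, so $N=O(n^2)$.

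To remove atoms, put $\eta=n^{-5}$. Replace player $i$'s zero by a uniform draw from $[0,\eta]$. Replace $v_i$ by a uniform draw from $I_i=[v_i+(i-1)\eta,\ v_i+i\eta]$. This raises the sum of all rewards by at most $N^2\eta=o(1)$.

Some base player succeeds with probability $1-o(1)$. So the computation of Section 4.1 gives $\mathsf{OPT}\ge\omega(t,\ell)-o(1)$.

We verify (5). If $T\le\theta$, then $u^{\mathsf s}(T)\le\max\{T,\max_i\lambda_i\}\le\theta$ for large $n$. Now let $T>\theta$.

The players with $I_i\subseteq[T,\infty)$ form a suffix $J$ of the order. At most one other player can be selected in either setting. He contributes $O(1/n)$, and removing him does not reduce the others' contributions, so we may ignore him. If $J$ is empty, we are done.

Otherwise let $x$ be the smallest $v_i$ in $J$, and let $m$ be the total unperturbed mean of $J$. Since $T\le x+o(1)$, (4) gives $u^{\mathsf s}(T)\le(1+o(1))\Phi(x,m)+o(1)$.

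*Case 1: $J$ contains no base player.* Then $m\le\rho(x)$ by (3). If $\rho(x)=1$, both payoffs are at most $1+o(1)$. Otherwise $u^{\mathsf s}(T)\le\theta+o(1)$.

*Case 2: $J$ contains $j\ge1$ base players.* Put $H=j/n+g(t)$. Then $x=t$ and $m\le tH+a$, so
$$u^{\mathsf s}(T)\le t(1-e^{-H-a/t})+o(1).\tag{7}$$
In the non-strategic setting the searcher takes the first success in $J$, and values arrive in increasing order. Up to $o(1)$, the accepted unperturbed value is at least $y$ with probability

- $1-e^{-H}$, for $0<y\le t$;
- $e^{-(H-g(y))}(1-e^{-g(y)})=e^{-H}(e^{g(y)}-1)$, for $t<y\le K$.

The range $y\in(K,n]$ contributes $e^{-H}+o(1)$ to the expectation. Summing,
$$u^{\mathsf{ns}}(T)\le t+e^{-H}(c-t)+o(1).\tag{8}$$
If $e^{-H}\ge(1-\theta/t)e^{a/t}$, then (7) is at most $\theta+o(1)$. If not, (6) shows that (8) is at most $1+o(1)$. In both cases (7) is at most $1+o(1)$.

This proves (5). We conclude as in Section 4.1, using $\gamma_0(\theta)\ge\gamma(\theta)-(1-\theta)$ to let $\theta\uparrow1$. ∎

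### 5.2 IID Distributions

Let $\kappa=1-1/e$.

**Theorem 5.3.** For i.i.d. atomless distributions and $\alpha,\beta\ge0$, the pair $(\beta,\alpha)$ is achievable if and only if $\alpha\le\kappa$, $\beta\le\kappa$ and $\alpha+\beta\le1$.

Write $X$ for one reward and $p(x)=\Pr[X\ge x]$. Choose $T_-$ with $h(T_-)=1$, and let $T_+=\mathbb E[X\mid X\ge T_-]$.

**Lemma 5.4.** Both $u^{\mathsf{ns}}(T_-)$ and $u^{\mathsf s}(T_+)$ are at least $\kappa\,\mathsf{OPT}$. For every $T\in[T_-,T_+]$,
$$u^{\mathsf{ns}}(T)\ge\min\{A(T),\ \kappa\,\mathsf{OPT}\},\qquad u^{\mathsf s}(T)\ge\min\{\mathsf{OPT}-A(T),\ \kappa\,\mathsf{OPT}\}.$$

*Proof.* Since $-\ln(1-u)$ is convex and vanishes at $0$,
$$h(x)/h(t)\le p(x)/p(t)\qquad\text{whenever }x\ge t\text{ and }0<p(t)<1.\tag{9}$$
With $t=T_-$, this gives $A(T_-)\le T_+-T_-$, so $\mathsf{OPT}\le T_+$ by (1). Both $u^{\mathsf{ns}}(T_-)$ and $u^{\mathsf s}(T_+)$ equal $\kappa T_+$, which proves the first claim.

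Now fix $T\in[T_-,T_+]$. Write $A=A(T)$, $z=h(T)\in(0,1]$ and $P=1-e^{-z}$.

*Non-strategic payoff.* By (9), $u^{\mathsf{ns}}(T)=P\,\mathbb E[X\mid X\ge T]\ge PT+(P/z)A$. The function $1/(1-e^{-z})-1/z$ has derivative $z^{-2}-(2\sinh(z/2))^{-2}>0$, and it equals $1/(e-1)$ at $z=1$. Hence $P/z\ge1-P/(e-1)$, and
$$u^{\mathsf{ns}}(T)\ge\frac P\kappa\cdot\kappa(T+A)+\Big(1-\frac P\kappa\Big)A.$$
Since $P\le\kappa$ and $T+A\ge\mathsf{OPT}$, the bound follows.

*Strategic payoff.* If $T\le\mathbb E X$, then $u^{\mathsf s}(T)\ge T\ge\mathsf{OPT}-A$. Otherwise the players pool above a cutoff $t<T$ with $\mathbb E[X\mid X\ge t]=T$. Put $y=h(t)$. Then $y\ge1$ because $T\le T_+$, and $u^{\mathsf s}(T)=T(1-e^{-y})$.

The pooling equation reads $\int_T^\infty p=\int_t^T(p(t)-p(x))\,dx$. Multiplying it by $y/p(t)$ and applying (9) on both sides gives $A\le\int_t^T(y-h)$. Since $e^u\ge eu$, we obtain $\int_t^Te^{-h}\ge e^{1-y}A$. Therefore
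$$\mathsf{OPT}\le T-\int_t^Te^{-h}+A\le T+(1-e^{1-y})A.$$
If $A\ge T/e$, the right side is at most $u^{\mathsf s}(T)+A$. If $A<T/e$, then $y\ge1$ shows that it is at most $u^{\mathsf s}(T)+T/e\le u^{\mathsf s}(T)/\kappa$. ∎

*Proof of Theorem 5.3, guarantee.* If $A(T_-)\le\beta\,\mathsf{OPT}$, use $T_-$. If $A(T_+)\ge\beta\,\mathsf{OPT}$, use $T_+$. Otherwise use the point of $(T_-,T_+)$ where $A=\beta\,\mathsf{OPT}$. In each case, Lemma 5.4 and $1-\beta\ge\alpha$ give both bounds. ∎

*Proof of Theorem 5.3, hard instances.* Fix $b,d>0$. Let $X=d+U+bNZ$, where $U$ is uniform on $[0,1/N]$ and $Z$ is an independent Bernoulli variable with mean $N^{-2}$. As $N\to\infty$, $\mathsf{OPT}\to b+d$.

If $T>d+1/N$, only rewards with $Z=1$ pass in the non-strategic setting, so $u^{\mathsf{ns}}(T)\le b+o(1)$. If $T\le d+1/N$, then $u^{\mathsf s}(T)\le\max\{T,\mathbb EX\}\le d+o(1)$. When $\alpha+\beta>1$ and $\alpha,\beta\le\kappa$, choose $b<\beta$ and $d<\alpha$ with $b+d=1$. This rules out $(\beta,\alpha)$.

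It remains to recover the known cap $\kappa$ within the atomless class. Take $b=1$ and $d=e-2$. In either setting, each player is acceptable with a common probability $z/N$, and his conditional mean is then at most $d+1/N+1/z$. Using $(1-z/N)^N\ge e^{-z}(1-z^2/N)$, the payoff is at most
$$(1-e^{-z})(e-2+1/z)+O(1/N).$$
The convex function $z/(1-e^{-z})$ lies above its tangent at $z=1$, which is $\frac{1+(e-2)z}{\kappa(e-1)}$. So the payoff is at most $\kappa(e-1)+o(1)=\kappa\,\mathsf{OPT}+o(1)$. ∎

## 6 Conclusion and Future Directions

We have determined which pairs of guarantees a deterministic static threshold can offer for arbitrary, atomless, and i.i.d. atomless rewards. The ratio $\frac{1-1/e}{2}$ of [TXZZ24] cannot be improved as stated. It can be improved once atoms are excluded or the non-strategic requirement is slightly relaxed.

Our impossibility results do not cover lotteries over thresholds or player-specific thresholds, and they let the number of players grow. It would be interesting to find the frontier for a fixed number of players, and for log-concave rewards.

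## References

- [AHNPY15] S. Alaei, J. Hartline, R. Niazadeh, E. Pountourakis, Y. Yuan. Optimal auctions vs. anonymous pricing. arXiv:1507.02615.
- [CFJ+26] J. Correa, M. Fichtl, R. Jlibene, R. Laraki, V. Livanos, K. Schewior, V. Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887.
- [DMZ22] Y. Deng, V. Mirrokni, H. Zhang. Posted pricing and dynamic prior-independent mechanisms with value maximizers. NeurIPS 2022.
- [EHKS18] S. Ehsani, M. Hajiaghayi, T. Kesselheim, S. Singla. Prophet secretary for combinatorial auctions and matroids. SODA 2018.
- [JLQTX19] Y. Jin, P. Lu, Q. Qi, Z. G. Tang, T. Xiao. Tight approximation ratio of anonymous pricing. STOC 2019.
- [JLTX19] Y. Jin, P. Lu, Z. G. Tang, T. Xiao. Tight revenue gaps among simple mechanisms. SODA 2019.
- [JS26] Z. Jiang, S. Skoulakis. Revenue guarantee of anonymous pricing for mixed bidders: bridging value and utility maximizers. arXiv:2606.30162.
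- [KG11] E. Kamenica, M. Gentzkow. Bayesian persuasion. American Economic Review, 2011.
- [KS77] U. Krengel, L. Sucheston. Semiamarts and finite values. Bulletin of the AMS, 1977.
- [KW12] R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. STOC 2012.
- [SC84] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. Annals of Probability, 1984.
- [TXZZ24] W. Tang, H. Xu, R. Zhang, D. Zhu. Intrinsic robustness of prophet inequality to strategic reward signaling. arXiv:2409.18269.

## Appendix A: Missing Proofs in Sections 4 and 5

*Proof of Corollary 4.2.* We have $\gamma(\theta)=2$ exactly when $\tau\le1$. This is equivalent to $R(1)\le1$, that is, to $\theta\le1-1/e$. The first claim follows.

By (2), $\gamma$ is continuous and strictly increasing on $[1-1/e,1]$. Put $\theta=1-1/e+\delta$. At $\delta=0$ and $x=1$, we have $R=1$, $\partial_xR=-(e-2)$ and $\partial_\theta R=e$. Hence $\tau-1\sim e\delta/(e-2)$ as $\delta\downarrow0$, and $\Lambda'=-(e-2)+o(1)$ on $(1,\tau)$. Therefore
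$$\gamma(\theta)-2\sim\tfrac12(e-2)(\tau-1)^2\sim\frac{e^2\delta^2}{2(e-2)}.$$
Setting $1/\gamma(\theta)=\frac12-\varepsilon$ gives $\delta\sim\sqrt{8(e-2)\varepsilon}/e$. Finally, $\alpha=\theta/\gamma(\theta)=\frac{1-1/e}{2}+\frac\delta2+O(\delta^2)$. ∎

*Proof of Corollary 5.2.* By Theorem 5.1, it suffices to show that $\gamma_0(3/4)=2$ and $\gamma_0(4/5)>2$.

Let $\theta=3/4$, and suppose that $(t,\ell)$ satisfies (6) with $\omega>2$. Then $c\ge a\ge\omega-t>2-t$. So (6) forces $t<1$ and
$$(1-\theta/t)\,e^{2/t-1}<\tfrac12.$$
The left side increases on $[3/4,1]$, and at $t=7/8$ it equals $e^{9/7}/7>0.51$. Thus $t<7/8$, and
$$\omega\le\tfrac78+1+\int_{7/8}^\infty\Lambda=\tfrac78+B(\tfrac78).$$
Here $z_\theta\approx0.4544$, $L(z_\theta)<0.086$ and $\mathrm{Li}_2(6/7)<1.197$. By (2), $B(7/8)<\frac78\cdot1.283<\frac98$. This contradicts $\omega>2$.

Now let $\theta=4/5$. Here $z_\theta\approx0.3714$, $L(z_\theta)\approx0.0511$ and $\mathrm{Li}_2(4/5)\approx1.0748$. By (2), $0.483<\Lambda(1)<0.484$ and $1.125<B(1)<1.126$.

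Take $t=0.86$ and $\ell=\Lambda(1)$. Then $a=B(1)+0.14\,\ell$ lies in $(1.192,1.194)$. For $u\in[0,\ell]$, we have $1-e^{-u}\ge0.79u$ and $e^u-1\le1.29u$. Hence
$$\omega\ge1.86+0.79\cdot0.192>2.01,\qquad c\le1+1.29\cdot0.194<1.26.$$
The left side of (6) is below $0.07\cdot0.4\cdot4.1<0.14=1-t$. So this pair satisfies (6), and $\gamma_0(4/5)>2$. ∎
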